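# Justifying Multiply Sectioned Bayesian Networks by Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang and Lesser showed that five basic commitments force a system of cooperating probabilistic agents to be a multiply sectioned Bayesian network (MSBN) or an equivalent of one. We give a shorter proof. As in their argument, the system is connected, arcs are read causally, and observers report their true posteriors. Inference must be exact in general, which we take to mean for all probability tables and all observations of local events. A single lemma on sums of fair bits then yields both the hypertree organization and the d-sepset interface. The proof needs no classification of loops, no numerical counterexample and no d-separation.

(**Keywords:** distributed interpretation, belief network, message passing, junction tree, d-sepset)

## 1 Introduction

Suppose that several agents monitor an uncertain domain. Each knows and observes only part of it, and can tell another agent only what it believes about the variables they share. We want every agent to end up with the belief that a single reasoner would form from all the evidence. Xiang and Lesser [9] call such a system a cooperative multi-agent distributed interpretation system (CMADIS). What structure must it have?

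Their answer, Theorem 19 of [9], is that under five *basic commitments* (BCs) it must be an MSBN or an equivalent of one. Expanded accounts appear in [8, 10]. The argument classifies the loops among agents, analyzes a three-agent loop by counting parameters, and extends the analysis to other loops. It then passes from trees to junction trees, from junction trees to local covering, and from conditional independence through d-separation to d-sepsets.

Are all these stages needed? We show that one fact can replace them: observing the sum of some fair bits changes no message over variables from which the sum cannot be computed. This leads to a lemma that forces certain sets of variables into a single subdomain. One application of the lemma builds the hypertree, and another gives the d-sepsets.

Section 2 recalls MSBNs. Sections 3 and 4 state the setting, including the conventions that [9] uses informally. Section 5 proves the lemma, Sections 6 and 7 apply it, and Section 8 assembles the theorem. The BCs are numbered as in [9].

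## 2 Overview of MSBNs

Let $\mathcal N$ be a finite set of variables. Each has finitely many values, two of which we name $0$ and $1$. Agent $A_i$ ($0\le i<n$) has a *subdomain* $N_i$, with $\bigcup_i N_i=\mathcal N$, and a directed acyclic graph (DAG) $D_i$ over $N_i$. We say that $A_i$ *holds* a set $X$ if $X\subseteq N_i$, and *meets* $X$ if $X\cap N_i\ne\emptyset$. The union of graphs is written $\sqcup$. We put $\mathcal D=\bigsqcup_i D_i$ and write $\pi(x)$ for the parents of $x$ in $\mathcal D$. The following definitions are those of [9]; see also [11].

**Definition 1** *The set $N_j\cap N_k$ is a* d-sepset *if, for each of its members, the parents of that member in $D_j\sqcup D_k$ lie all in $N_j$ or all in $N_k$.*

**Definition 2** *The union $\mathcal D$ is a* hypertree MSDAG *if it is a connected DAG, every $N_j\cap N_k$ with $j\neq k$ is a d-sepset, and the agents can be numbered so that each $k\ge1$ has an $i<k$ with*
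$$N_k\cap(N_0\cup\dots\cup N_{k-1})\subseteq N_i. \tag{1}$$
*Condition (1) is* local covering. *Joining each $A_k$ to one such $A_i$ gives the* hypertree, *whose links are* hyperlinks.

**Definition 3** *An* MSBN *is a hypertree MSDAG in which, for each variable $x$, one agent holding $\{x\}\cup\pi(x)$ is assigned $P(x|\pi(x))$, and all other occurrences of $x$ are assigned constant tables. Its joint probability distribution (jpd) is the product of all the tables.*

## 3 On belief and its representation

Three commitments concern what the agents know.

**BC 1** *Belief is exact probability. Initially, and whenever communication ends, the belief of $A_i$ is the marginal on $N_i$ of the jpd conditioned on all observations made so far.*

**BC 4** *The knowledge of each agent is structured by a DAG.*

**BC 5** *The jpd respects each agent's knowledge of its own subdomain, and pools the agents' knowledge of shared variables.*

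We read BC 4 and BC 5 as [9] does. Arcs are causal. Since causation has no cycles, $\mathcal D$ is a DAG, and it structures the joint belief:
$$P(\mathcal N)=\prod_{x\in\mathcal N}P(x|\pi(x)). \tag{2}$$
BC 5 says where the factors come from. The table of an unshared variable is its owner's, and the table of a shared variable is the pooled one. It is not assumed that any agent holds all of $\{x\}\cup\pi(x)$.

## 4 On communication

**BC 2** *The only thing that $A_i$ can send to $A_j$ is its current belief over $N_i\cap N_j$.*

The *organization* $G$ is the graph that links the agents who exchange messages. A link between $A_i$ and $A_j$ requires a nonempty *separator* $N_i\cap N_j$. As in [9], each agent can influence every other, so $G$ is connected. For now, $G$ may have any loops.

We also take each $D_i$ to be connected, which makes $\mathcal D$ connected. Some such convention is tacit in [9], since an isolated private variable violates no BC. We use it only for the word "connected" in Definition 2.

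Observations arrive in *rounds*, each followed by communication. The necessity arguments of [9] rely on three understandings about this process, which we make precise as follows.

**(R1) Exactness is required in general.** BC 1 must hold for every choice of tables in (2), zeros allowed, and every sequence of local observations of positive probability. A local observation by $A_i$ is an event determined by $N_i$. It can be viewed as the reading of a private sensor with parents in $N_i$, like the variable $d$ in Section 4.1 of [9]. The restrictions of MSBNs are claimed in [9] only for the general case, not for special structures or observation patterns.

**(R2) Observers report their posteriors.** If the evidence of a round is a single event, an agent that observes this event already has the correct posterior. All its messages in that round are marginals of this posterior, as are those of the observing agent in Section 4.1 of [9].

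**(R3) Messages are the only channel.** In such a round, the final beliefs of the other agents are determined by the situation before the round, the identity of the observers, and the distributions that the observers send them. Nothing about the event is signalled by other means, such as timing. This is the principle behind Theorem 8 of [9].

No update rule is prescribed for the other agents, and the number of messages is not bounded.

Call a distribution $Q$ over $\mathcal N$ a *state* if, for some choice of tables, it is the jpd conditioned on the observations of zero or more rounds.

**Lemma 4** *Let $Q$ be a state, and let $e$ be an event of positive probability that every agent in a set $O$ can observe. Suppose that, under $Q$, $e$ is independent of the separator of each link leaving $O$. Then $e$ is independent of the subdomain of each agent outside $O$.*

Proof: Starting from $Q$, compare a round in which the agents of $O$ observe $e$ with a round in which they observe the sure event. By (R2), a link leaving $O$ with separator $W$ carries $Q(W|e)$ outward in the first round and $Q(W)$ in the second. These are equal, so by (R3) an agent $A_k$ outside $O$ ends both rounds with the same belief. By (R1), this means $Q(N_k|e)=Q(N_k)$. □

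## 5 On parity observations

From now on we use only states in which every variable is $0$ or $1$. Sums are taken modulo 2, and $\sigma X$ denotes the sum of the variables in $X$. Thus $\sigma X+\sigma Y=\sigma(X\triangle Y)$, where $\triangle$ is symmetric difference. In the *uniform state*, all variables are independent fair bits. It is a state because a table may ignore the parents.

**Corollary 5** *The agents that hold a given set $X$ are connected to one another in $G$ through agents that hold $X$.*

Proof: For $X=\emptyset$ this is the connectedness of $G$. Otherwise let $O$ be a component of the subgraph induced by these agents. Take the uniform state and the event $\sigma X=0$. Each separator leaving $O$ lacks a variable of $X$, so it is independent of the event. By Lemma 4, no agent outside $O$ holds $X$. □

An example shows the idea of the main lemma. Three agents have subdomains $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$, where $b$ and $c$ are independent fair bits and $a=b$. The third agent observes that $b=c$. Its messages, one over $b$ and one over $c$, remain uniform. Yet the second agent ought to conclude that $a=c$.

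We now replace $a,b,c$ by sets $C,X,Y$. For disjoint $C$ and $X$, let $Q_{C,X}$ be the distribution in which the variables outside $C$ are independent fair bits and every variable in $C$ equals $\sigma X$.

**Lemma 6** *Let $C$ be disjoint from $X\cup Y$, and let $Q_{C,X}$ be a state. Suppose that some agent holds $X\triangle Y$, and that some agent meets $C$ and holds $Y$. Then some agent meets $C$ and holds $X\cup Y$.*

Proof: Suppose not. Put $Z=X\triangle Y$, let $O$ be the set of agents that hold $Z$, and let $e$ be the event $\sigma Z=0$. Since $Y\cup Z=X\cup Y$,

$$\text{no agent in } O \text{ both meets } C \text{ and holds } Y. \tag{3}$$

Let $A_k$ meet $C$ and hold $Y$. By (3) it is outside $O$, so $Z\neq\emptyset$ and $e$ has probability $1/2$ under $Q_{C,X}$. For $c\in C\cap N_k$ we have $\sigma Z=c+\sigma Y$. Hence $e$ is not independent of $N_k$.

Now let $W$ be the separator of a link leaving $O$. Regard every variable as a linear form in the fair bits outside $C$. A sum of variables from $W$ then has one of two forms, with $V\subseteq W\setminus C$:

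- It is $\sigma V$. This equals $\sigma Z$ only if $V=Z$, which is impossible because one end of the link is outside $O$.
- It is $\sigma V+\sigma X$, and $W\cap C\ne\emptyset$. This equals $\sigma Z$ only if $V=Y$, which is impossible by (3) because one end of the link is in $O$.

So $\sigma Z$ is not in the linear span of $W$. Hence some vector of bits gives $0$ to every variable of $W$ and $1$ to $\sigma Z$. Adding this vector preserves probabilities and the value of $W$, and exchanges $e$ with its complement. Thus $e$ is independent of every such $W$, contradicting Lemma 4. □

## 6 On hypertree organization

We obtain local covering directly. The agents are numbered one at a time, and the next agent is always one that shares the most variables with those already numbered. This rule is the maximum cardinality search of Tarjan and Yannakakis [6]. Lemma 6 shows that it succeeds.

**Proposition 7** *In the setting of Sections 3 and 4, the agents can be numbered so that each $A_k$ with $k\ge1$ is linked in $G$ to an earlier $A_i$ satisfying (1).*

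Proof: Choose $A_0$ arbitrarily. At any stage, let $U$ be the union of the numbered subdomains. The *trace* of an unnumbered agent is the intersection of its subdomain with $U$. Join two unnumbered agents if they share a variable outside $U$, and call the resulting components *groups*. We maintain the following property, which is clear when $U=N_0$:

$(*)$ For each group, some numbered agent holds the traces of all its members.

*Choosing the next agent.* Let $X$ be a trace of maximum size. It is held by an unnumbered agent and, by $(*)$, by a numbered one. By Corollary 5, some link of $G$ joins a numbered agent $A_i$ to an unnumbered agent, both holding $X$. Give the latter the next number, $k$. By maximality its trace is exactly $X$, so (1) holds.

*Restoring $(*)$.* Before enlarging $U$, let $K$ be the group of $A_k$, and let $C$ be the set of variables outside $U$ that belong to members of $K$. If $C=\emptyset$, then $K=\{A_k\}$ and $U$ does not change, so $(*)$ persists. Otherwise, the agents that meet $C$ are exactly the members of $K$.

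Starting from the uniform state, let each member of $K$ in turn observe that its variables in $C$ are equal. As $K$ is a group, all variables in $C$ then have a common value. Let $A_k$ observe that this value is $\sigma X$. The result is $Q_{C,X}$, which is therefore a state.

Let $Y$ be the trace of any member of $K$. By $(*)$, some agent holds $X\triangle Y$. By Lemma 6, some member of $K$ has a trace containing $X\cup Y$. Maximality gives $Y\subseteq X\subseteq N_k$.

Hence, once $N_k$ is added to $U$, agent $A_k$ holds the traces of all remaining members of $K$, however they split into new groups. The other groups do not meet $C$, so they keep their members and traces. Thus $(*)$ holds again. □

Let $T$ be the spanning tree of $G$ formed by the chosen links. By (1), every agent that has a variable $x$, except the first, is linked in $T$ to an earlier agent that has $x$. So the agents that have $x$ form a subtree. That is, $T$ is a *junction tree*.

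## 7 On interface between subdomains

The second application of Lemma 6 takes $C$ to be a single variable.

**Proposition 8** *In the setting of Sections 3 and 4, each set $\{x\}\cup\pi(x)$ is held by some agent, and each separator of $T$ is a d-sepset.*

Proof: Let $Y$ be a maximal subset of $\pi(x)$ such that some agent holds $\{x\}\cup Y$. Suppose that $y\in\pi(x)\setminus Y$, and put $X=Y\cup\{y\}$. The distribution $Q_{\{x\},X}$ has the form (2), so it is a state. Some agent holds $X\triangle Y=\{y\}$. By Lemma 6, some agent holds $\{x\}\cup X$, contrary to maximality. Hence $Y=\pi(x)$.

For each $x$, fix an agent that holds $\{x\}\cup\pi(x)$ and call it the *home* of $x$. Consider a link of $T$ between $A_j$ and $A_k$, and let $x\in N_j\cap N_k$. Say the home of $x$ is on the side of $A_k$. A parent of $x$ that lies in $N_j$ belongs to agents on both sides of the link. As $T$ is a junction tree, it lies in $N_k$. So $N_k$ contains all parents of $x$ in $D_j\sqcup D_k$. □

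## 8 On belief assignment and spare links

It remains to place the tables and to dispose of the links of $G$ outside $T$. The last commitment asks for a uniform treatment of loops. Its role in [9] is to remove the loops that are harmless, and we state it in that form.

**BC 3** *Loops are treated uniformly: even a harmless loop is cut open, provided that exact inference remains possible.*

To apply it we use the standard correctness theorem for junction tree propagation [5]. Suppose that the jpd is a product of tables, each over one node of a junction tree, and that each observation is local to a node. Then an inward and an outward sweep of messages give every node its exact posterior. Each message is the sender's belief over the separator. The receiver multiplies its belief by the ratio of the new separator table to the old one, and normalizes.

This scheme obeys BC 2 and (R3). It also obeys (R2): an event observed on both sides of a link is determined by the separator, so any factor that an observer receives is constant on that event.

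**Theorem 9 (Xiang and Lesser)** *Let a CMADIS follow BC 1 through BC 5, with the causal reading of Section 3 and with the connectedness conventions and (R1)–(R3) of Section 4. Then its organization is a hypertree that satisfies local covering and whose hyperlinks are d-sepsets. The system is equivalent to an MSBN on this hypertree with the same subdomains, the same DAG $\mathcal D$ and the same jpd.*

Proof: By Sections 3 and 4, $\mathcal D$ is a connected DAG and the jpd is (2). By Propositions 7 and 8, $G$ has a spanning tree $T$ that satisfies local covering and whose separators are d-sepsets, and every variable has a home.

Store the arcs into $x$ and the table $P(x|\pi(x))$ at the home of $x$ only, and give the other occurrences of $x$ constant tables. The subdomains and $\mathcal D$ are unchanged, and the product of the tables is (2). In the union of any two agents' DAGs, the arcs into a variable now come from at most one of the two. So every intersection of two subdomains is a d-sepset, and Definitions 2 and 3 are satisfied.

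Finally, $T$ is a junction tree and every factor of (2) lies within a subdomain, so exact inference is possible on $T$ alone. Any other link of $G$ closes a loop and is dispensable. By BC 3, $G=T$. □

The word "equivalent" cannot be dropped. Take three agents with DAGs $y\to x\leftarrow z$, $\;y\to x$ and $z\to x$, and link the first to the other two. Inference is exact, but the last two DAGs violate Definition 1 until the arcs are stored at the home of $x$ only.

## 9 Conclusion

When inference must be exact for all tables and all local observations, the two main restrictions of MSBNs have a common cause, which is Lemma 6. With $C$ the new variables of a group of agents, it gives the hypertree. With $C$ a single variable, it gives the d-sepsets. BC 3 serves only to discard links from an organization that already contains a hypertree.

The theorem, the commitments, and the treatment of acyclicity and of the jpd are due to Xiang and Lesser [9, 10]. So is the idea behind Lemma 4, that two situations producing the same messages cannot be told apart. What the present proof adds is Lemma 6 and its two applications, which replace their analysis of loops, trees, local covering and separators.

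Several other works are close in method. Jensen and Jensen [4] used deterministic constraints around a cycle to argue that local propagation in a single network cannot avoid triangulation. Vorob'ev [7], for distributions, and Beeri, Fagin, Maier and Yannakakis [2], for relations, characterized the families of sets on which pairwise consistency implies global consistency. These are the families that have a junction tree. Atserias and Kolaitis [1] unified the two results using modular sums in the style of Tseitin, and our use of parity follows that tradition. A common route to such results first finds a chordless cycle or an uncovered clique in a family that has no junction tree (see [3]). The proof here uses neither these consistency theorems nor that structure theory, because Lemma 6 directly justifies each step of the search rule of [6].

## References

[1] A. Atserias and P.G. Kolaitis. Consistency, acyclicity, and positive semirings. arXiv:2009.09488, 2020.

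[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM*, 30(3):479–513, 1983.

[3] J. Brault-Baron. Hypergraph acyclicity revisited. arXiv:1403.7076, 2014.

[4] F.V. Jensen and F. Jensen. Optimal junction trees. In *Proc. 10th Conf. on Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6823.

[5] F.V. Jensen, S.L. Lauritzen, and K.G. Olesen. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4:269–282, 1990.

[6] R.E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Computing*, 13(3):566–579, 1984.

[7] N.N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7(2):147–163, 1962.

[8] Y. Xiang. *Probabilistic Reasoning in Multiagent Systems: A Graphical Models Approach*. Cambridge University Press, 2002.

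[9] Y. Xiang and V. Lesser. Justifying multiply sectioned Bayesian networks. In *Proc. 4th Int. Conf. on Multi-Agent Systems (ICMAS)*, 2000.

[10] Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Trans. Systems, Man, and Cybernetics, Part A*, 33(4):489–501, 2003.

[11] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.
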